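\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,8.6in}]{geometry}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pd}{p_{\mathrm{data}}}

\title{Universality of Guidance-Induced Error Activation in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score error that is weighted-solenoidal under its reference density leaves the marginals of an unguided diffusion sampler unchanged. Luo, Yao and Li recently showed that classifier-free guidance (CFG) can activate such errors, and gave a criterion for the instantaneous activation to vanish. We determine which distributions activation can produce. For any two distinct data laws in dimension at least two, one pair of smooth, compactly supported, weighted-solenoidal errors can make the guided marginals follow any prescribed continuous family of densities, to any accuracy in total variation. This holds simultaneously over compact ranges of noise time, guidance strength and sampler stochasticity. The only constraints come from the starting density and from the unguided strengths $\gamma=0$ and $\gamma=1$. In the zero-noise limit the characterization is exact: away from these two strengths, a family of generated laws is possible if and only if it is a pointwise limit of continuous families. In particular, suitable errors make CFG sample the powered product exactly, for all $\gamma>0$ at once. Errors in both score estimates are needed. For Gaussian-smoothed data, we also find the exact condition on the training weight under which the errors can have arbitrarily small loss. Noise-prediction weighting satisfies it, and likelihood weighting does not.
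\end{abstract}

\section{Introduction}

Classifier-free guidance (CFG) runs a diffusion sampler with an affine combination of a conditional and an unconditional score estimate \citep{ho2022}. The weight $\gamma$ of the conditional estimate is the guidance strength. The two estimates are trained once, and the user then chooses $\gamma$ and an ODE or SDE sampler \citep{song2021}.

Much of the theory of CFG assumes exact scores. \citet{wu2024} study confidence and entropy in Gaussian mixtures. \citet{chidambaram2024} and \citet{bradley2025} prove that the output need not be the powered product of the two data laws. \citet{jiang2026} represent the guided ODE density by a path integral, and \citet{skreta2025} recover the powered product by reweighting particles. For inexact scores, \citet{chidambaram2024} give a one-dimensional example in which strong guidance turns small errors into samples outside the data support.

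A second line of work asks which part of a score error matters. \citet{horvat2024} observed that a field with zero weighted divergence can be added to the score without changing any marginal. \citet{khelifa2026} bound the sampling error using only the remaining gradient part, and report that the solenoidal part dominates the residual error of trained image models. The work closest to ours is \citet{luo2026}, who discovered that guidance can \emph{activate} the solenoidal part. Their Theorem~1 computes the instantaneous source produced by a given pair of errors at one noise time and one guidance strength, measures its energy, and says when it vanishes. They also represent the generated density for given errors. For a class of Gaussian mixtures with rotational errors, they show that activation dominates the KL discrepancy as $\gamma\to\infty$.

\paragraph{Problem of interest}
These results detect activation, but do not say what it can achieve. Suppose that both score errors are purely weighted-solenoidal, so that each model on its own samples its data law exactly. Which distributions can CFG generate, and how are the outputs at different guidance strengths related? We answer both questions for arbitrary data laws.

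\paragraph{Contributions}
\begin{itemize}
\item \textbf{The set of activated fields.}
We identify the closed range of the activation map of \citet{luo2026}, which can have infinite codimension (Theorem~\ref{thm:range}). We then show that commutators of solenoidal errors supply every missing direction (Theorem~\ref{thm:lie}).

\item \textbf{Universality of activation.}
Our main result, Theorem~\ref{thm:main}, characterizes the families of marginals that solenoidal errors can approximate. One pair of errors serves a whole range of guidance strengths and samplers, each with its own target.

\item \textbf{Exact characterization of generated laws.}
Theorem~\ref{thm:exact} gives a necessary and sufficient condition for a family of laws to be generated exactly.

\item \textbf{What universality requires.}
It fails if only one estimate has an error (Proposition~\ref{prop:one}). For Gaussian-smoothed data, it is compatible with arbitrarily small training loss if and only if an explicit integral diverges (Theorem~\ref{thm:loss}).
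\end{itemize}

We treat the errors as controls, and several tools are borrowed. Producing polynomials in an unknown gain by iterated brackets is an idea of \citet{li2009}. \citet{agrachev2016} developed a general Lie-algebraic approach to steering ensembles of points. We use the classical product formulas for flows \citep{nelson1969} and the interpolation method of \citet{moser1965}. Identity~\eqref{eq:pair} is of the type used for compatible pairs of vector fields by \citet{kaliman2008}. A topological relative of Theorem~\ref{thm:lie} is the maximality of the group of volume-preserving homeomorphisms \citep{leroux2014}. The main new step is the exact computation of the Lie algebra generated by the two classes of errors with their CFG weights.

\section{Preliminaries on diffusion models}
\label{sec:prelim}

\subsection{Reference densities}

Let $\pd^c$ and $\pd^u$ be Borel probability measures on $\R^d$. Forward noising follows
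\[
dX_t=f(t)X_t\,dt+\sqrt{2\kappa_t}\,dW_t,\qquad 0\le t\le T,
\]
where $f$ and $\kappa$ are smooth on $[0,T]$ and $\kappa_t>0$ for $t>0$. Put $\alpha_t=\exp\int_0^tf$ and $\bar\sigma_t^2=2\alpha_t^2\int_0^t\kappa_r\alpha_r^{-2}\,dr$, and let $\phi_v$ be the density of $\mathcal N(0,vI)$. For $b\in\{c,u\}$ and $t>0$, define
\[
p_t^b(x)=\int\phi_{\bar\sigma_t^2}(x-\alpha_tz)\,\pd^b(dz),\qquad
s_t^b=\nabla\log p_t^b,\qquad H_t=\log\frac{p_t^c}{p_t^u}.
\]

\begin{assumption}[Nondegeneracy]\label{ass}
The dimension is $d\ge2$, and $\pd^c\ne\pd^u$.
\end{assumption}

The data need not have densities, moments or bounded support.

\subsection{Weighted-solenoidal errors}

Write $\mathcal V=C_c^\infty(\R^d;\R^d)$ and
\[
\mathcal S_t^b=\{A\in\mathcal V:\nabla\cdot(p_t^bA)=0\}.
\]
A pair of errors $w=(w^c,w^u)$ is \emph{admissible} if it is smooth on $(0,T]\times\R^d$, satisfies $w_t^b\in\mathcal S_t^b$, and has compact support in $[t_0,T]\times\R^d$ for each $t_0>0$. The score estimates are $\hat s_t^b=s_t^b+w_t^b$, so their gradient errors are zero.

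\subsection{Classifier-free guidance}

A sampler is indexed by $\theta=(\gamma,\eta)\in\Theta=\R\times[0,\infty)$. Set
\[
a_c=(1+\eta)\gamma,\qquad a_u=(1+\eta)(1-\gamma).
\]
The sampler runs from $t=T$ toward $t=0$ according to
\begin{equation}\label{eq:sampler}
dY_t=\hat\zeta_t^\theta(Y_t)\,dt+\sqrt{2\eta\kappa_t}\,d\widetilde W_t,\qquad
\hat\zeta_t^\theta(x)=f(t)x-\kappa_t\bigl(a_c\hat s_t^c(x)+a_u\hat s_t^u(x)\bigr),
\end{equation}
where $\widetilde W$ is reverse-time Brownian motion. The case $\eta=0$ is the guided ODE, and $\eta=1$ is the usual guided SDE. The errors are never allowed to depend on $\theta$.

Let $\mathcal P$ be the set of probability densities with the $L^1$ distance, which is twice the total variation distance. The starting densities form a continuous map $\theta\mapsto\pi^\theta\in\mathcal P$, for example a constant one. We call them \emph{matched} if $\pi^{(1,\eta)}=p_T^c$ and $\pi^{(0,\eta)}=p_T^u$ for all $\eta$. Let $\hat\rho_t^\theta$ be the density of $Y_t$, and let $\rho_t^\theta$ be the same density when $w=0$. Appendix~\ref{app:prelim} shows that these exist and are continuous in $(t,\theta)$.

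With matched starting densities, all admissible errors give
\begin{equation}\label{eq:gauge}
\hat\rho_t^{(1,\eta)}=p_t^c,\qquad \hat\rho_t^{(0,\eta)}=p_t^u.
\end{equation}
This is the invariance studied by \citet{horvat2024} and \citet{khelifa2026}. It is also a special case of Proposition~\ref{prop:one}. We write $\Theta^\circ=\{\theta\in\Theta:\gamma\ne0,1\}$ for the remaining samplers.

\section{Error activation at a fixed noise time}
\label{sec:fixed}

We first find the directions in which activation can move a density instantaneously. We then ask what is gained by applying several errors in quick succession. Proofs are in Appendix~\ref{app:fixed}.

\subsection{The range of the activation map}

Fix $t>0$ and a strictly positive $C^1$ density $\rho$, which plays the role of the guided density. Let $\mathcal G_\rho$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\rho;\R^d)$, with orthogonal projection $P_\rho$. The activated field is
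\[
g=P_\rho\bigl(\gamma w_t^c+(1-\gamma)w_t^u\bigr).
\]
Theorem~1 of \citet{luo2026} identifies $\|g\|_{L^2(\rho)}$ with the $\dot H^{-1}(\rho)$ norm of
\[
q=-\gamma\,w_t^c\cdot\nabla\log\frac{\rho}{p_t^c}-(1-\gamma)\,w_t^u\cdot\nabla\log\frac{\rho}{p_t^u},
\]
so that $g=0$ exactly when $q=0$. The next theorem describes which fields $g$ occur. The notation $y\wedge z=0$ means that $y$ and $z$ are linearly dependent.

\begin{theorem}[Range of instantaneous activation]\label{thm:range}
Let $d\ge2$ and $\gamma\ne0,1$. Let $\mathcal E\subset\mathcal G_\rho$ be the closure of the set of activated fields obtained from $w_t^b\in\mathcal S_t^b$. A field $G\in\mathcal G_\rho$ is orthogonal to $\mathcal E$ if and only if
\begin{equation}\label{eq:wedge}
G\wedge\nabla\log\frac{\rho}{p_t^c}=G\wedge\nabla\log\frac{\rho}{p_t^u}=0\quad\text{almost everywhere.}
\end{equation}
In particular, $\mathcal E=\{0\}$ if and only if $\rho=p_t^c=p_t^u$. If the two gradients in \eqref{eq:wedge} are linearly independent almost everywhere, then $\mathcal E=\mathcal G_\rho$.
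\end{theorem}

The obstruction appears in the simplest examples. Take $f=-1$, $\kappa=1$, $\pd^c=\mathcal N(0,I)$ and $\pd^u=\frac12\mathcal N(0,I)+\frac12\mathcal N(e_1,I)$. Let $\rho$ be the exact-score guided ODE density started from $\mathcal N(0,I)$. Both density ratios depend on $x_1$ only. Hence $\int\psi(x_1)\,q\rho\,dx=0$ for all test functions $\psi$ and all admissible errors. The instantaneous source has zero marginal along the one coordinate that separates the classes.

\subsection{Commutators of the two errors}

Errors applied in succession also produce motion along their Lie brackets
\[
[X,Z]=(X\cdot\nabla)Z-(Z\cdot\nabla)X.
\]
Regard $a_c$ and $a_u$ as variables. Let $\mathfrak L_t$ be the real Lie algebra generated by the fields $a_cA+a_uB$ with $A\in\mathcal S_t^c$ and $B\in\mathcal S_t^u$. Its elements are polynomials in $(a_c,a_u)$ with coefficients in $\mathcal V$. No closure is taken.

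\begin{theorem}[The Lie algebra of activation]\label{thm:lie}
Under Assumption~\ref{ass}, the following hold for every $t\in(0,T]$.

(i) All samplers. For each $X\in\mathcal V$ there is an integer $k$ such that $a_ca_uQX\in\mathfrak L_t$ for every monomial $Q(a_c,a_u)$ of degree at least $k$.

(ii) ODE sampling. The Lie algebra generated by the fields $\gamma A+(1-\gamma)B$ consists exactly of the polynomial maps $Z:\R\to\mathcal V$ with $Z(0)\in\mathcal S_t^u$ and $Z(1)\in\mathcal S_t^c$.
\end{theorem}

Thus the obstruction in Theorem~\ref{thm:range} exists only at first order. Once brackets are included, the constraints at the two unguided strengths are the only ones left.

\section{Distributions generated by activated error}
\label{sec:main}

We now pass from vector fields to the densities produced by finite errors. Proofs are in Appendix~\ref{app:main}.

\subsection{Guided marginals across guidance strengths}

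\begin{theorem}[Universality of activation]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $K\subset\Theta$ be compact and $t_0\in(0,T)$. Consider densities $\nu_t^\theta$, indexed by $(t,\theta)\in[t_0,T]\times K$, such that
\begin{enumerate}
\item[(a)] the map $(t,\theta)\mapsto\nu_t^\theta\in\mathcal P$ is continuous;
\item[(b)] $\nu_T^\theta=\pi^\theta$;
\item[(c)] $\nu_t^\theta=\rho_t^\theta$ whenever $\gamma\in\{0,1\}$.
\end{enumerate}
Then for every $\varepsilon>0$ there is one admissible pair of errors, compactly supported in $(t_0,T)\times\R^d$, with
\begin{equation}\label{eq:main}
\sup_{t\in[t_0,T]}\ \sup_{\theta\in K}\ \|\hat\rho_t^\theta-\nu_t^\theta\|_1\le\varepsilon .
\end{equation}
If the starting densities are matched, then (a)--(c) are also necessary for this conclusion.
\end{theorem}

Since the gradient errors vanish, the entire discrepancy from exact-score CFG is activated. At any fixed $\gamma\ne0,1$, it can come arbitrarily close to the maximum in total variation. This needs neither strong guidance nor Gaussian structure. Moreover, the targets at two guidance strengths, or for the ODE and the SDE at one strength, can be chosen independently.

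Both parts of Assumption~\ref{ass} are needed. If $d=1$, then $\mathcal S_t^b=\{0\}$. If the data laws coincide, with common noised density $p_t$, then every sampler started from $p_T$ has marginals $p_t$ for all admissible errors (Appendix~\ref{app:one}).

\subsection{Exact characterization at zero noise}

We say that sampler $\theta$ \emph{generates} a probability measure $\nu^\theta$ if $\hat\rho_t^\theta\to\nu^\theta$ weakly as $t\downarrow0$. A family of probability measures is of \emph{Baire class one} if it is the pointwise weak limit of a sequence of weakly continuous families.

\begin{theorem}[All possible generated laws]\label{thm:exact}
Suppose Assumption~\ref{ass} holds, and let $(\nu^\theta)_{\theta\in\Theta^\circ}$ be Borel probability measures on $\R^d$. The following are equivalent.

(i) There is one admissible pair of errors for which every sampler $\theta\in\Theta^\circ$ generates $\nu^\theta$.

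(ii) The family $(\nu^\theta)$ is of Baire class one.

If $\theta\mapsto\nu^\theta$ is a continuous map into $\mathcal P$, the errors can be chosen so that $\hat\rho_t^\theta\to\nu^\theta$ in $L^1$, locally uniformly on $\Theta^\circ$.
\end{theorem}

For example, two models that are exact on their own can send every guided sampler to the same arbitrary point mass. Activation can also be helpful.

\begin{corollary}[Exact sampling of the powered product]\label{cor:product}
Suppose Assumption~\ref{ass} holds and the starting densities are matched. Let $\pd^c=h\,\pd^u$ with $h$ bounded, as is the case for a class of positive probability. There is one admissible pair of errors for which, for all $\gamma>0$ and $\eta\ge0$, CFG generates
\[
\frac{h^\gamma\,\pd^u}{\int h^\gamma\,d\pd^u}.
\]
\end{corollary}

The counterexamples of \citet{chidambaram2024} and \citet{bradley2025} concern exact scores. Corollary~\ref{cor:product} shows that, for $d\ge2$, the failure can be removed by passing to other fields with the same unguided marginals.

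\begin{remark}[Inherited errors]
The constructions in Theorems~\ref{thm:main} and~\ref{thm:exact} use only smoothness and linear growth of the drift at $w=0$. They therefore apply unchanged to $\hat s^b=s^b+v^b+w^b$, for any fixed smooth errors $v^b$ of linear growth, locally uniformly in $t>0$. In condition~(c), $\rho_t^\theta$ then denotes the marginal produced by $s^b+v^b$.
\end{remark}

\section{What universality requires}
\label{sec:limits}

This section gives two limits on activation. Proofs are in Appendix~\ref{app:limits}.

\subsection{Errors in both score estimates}

\begin{proposition}[A bound independent of the size of one error]\label{prop:one}
Let $w$ be admissible, and suppose that $w^u=0$ or $\gamma=1$. For $t>0$,
\begin{equation}\label{eq:one}
\|\hat\rho_t^\theta-p_t^c\|_1\le\|\pi^\theta-p_T^c\|_1
+(1+\eta)|\gamma-1|\int_t^T\kappa_r\|\nabla\cdot(p_r^c\nabla H_r)\|_1\,dr ,
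\end{equation}
where the last term is zero if $\gamma=1$. The integral is finite when $\pd^c$ has a finite second moment. The same holds with $c$ and $u$ exchanged and $\gamma$ replaced by $1-\gamma$.
\end{proposition}

With matched starting densities and a finite second moment, the right side tends to zero as $\gamma\to1$, uniformly in $w^c$. Hence Theorem~\ref{thm:main} fails if only one estimate has an error, however large that error may be.

\subsection{The size of the errors}

Let $\lambda$ be a continuous positive weight on $(0,T]$. Define the excess score-matching loss and an associated integral by
\[
\mathcal J(w)=\sum_{b\in\{c,u\}}\int_0^T\lambda(t)\,\|w_t^b\|_{L^2(p_t^b)}^2\,dt,\qquad
\Lambda=\int_0^T\frac{\kappa_t^2}{\lambda(t)}\,dt .
\]
We call the data \emph{Gaussian-smoothed} if both laws are convolutions of probability measures with $\mathcal N(0,\varsigma I)$ for some $\varsigma>0$. This includes all finite mixtures of nondegenerate Gaussians.

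\begin{theorem}[A dichotomy for the training weight]\label{thm:loss}
Suppose Assumption~\ref{ass} holds and the data are Gaussian-smoothed.

(i) Universality at small loss. If $\Lambda=\infty$, then for every $\varepsilon>0$ the errors in Theorem~\ref{thm:exact} can be chosen with $\mathcal J(w)\le\varepsilon$.

(ii) Stability. If $\Lambda<\infty$, then for every compact $K\subset\Theta$,
\[
\lim_{\varepsilon\downarrow0}\ \sup_{w:\,\mathcal J(w)\le\varepsilon}\ \sup_{0<t\le T,\ \theta\in K}\|\hat\rho_t^\theta-\rho_t^\theta\|_1=0,
\]
where $w$ ranges over admissible pairs.
\end{theorem}

The noise-prediction loss \citep{ho2020} has $\lambda(t)=\bar\sigma_t^2$. If $\kappa_0>0$, as in the usual variance-preserving schedule, then $\bar\sigma_t^2\sim2\kappa_0t$ and $\Lambda=\infty$. Likelihood weighting \citep{song2021ml} has $\lambda(t)=2\kappa_t$ and $\Lambda<\infty$.

Part~(ii) covers the ODE without any bound on derivatives of the errors. Part~(i) depends on sampling down to zero noise. At a fixed stopping time $t_0>0$, the proof of part~(ii) applies on $[t_0,T]$ to every weight and all data.

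\section{Discussion}

The activation mechanism found by \citet{luo2026} is universal. For distinct data laws in dimension at least two, exactness of the two unguided samplers restricts the guided marginals only through continuity. The reason is that the two errors preserve different densities, so their commutators need preserve neither.

These are worst-case statements about continuous-time samplers, and we do not claim that training produces such errors. We give no rate for the size of the errors in Theorem~\ref{thm:main} as $\varepsilon\to0$. The errors in Theorem~\ref{thm:exact} may be unbounded as $t\downarrow0$. The results show that a guarantee for CFG needs information about the score fields themselves, such as a gradient parametrization or a loss as in Theorem~\ref{thm:loss}(ii). It cannot be deduced from the marginals of the two unguided models.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}
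\label{app:prelim}

This section establishes the regularity of the samplers and a comparison estimate used throughout.

\begin{lemma}[Reference densities]\label{lem:ref}
The density $p_t^b$ is positive, smooth in $(t,x)$ for $t>0$, and real-analytic in $x$. Locally uniformly in $t>0$,
\[
|s_t^b(x)|\le C(1+|x|),\qquad |\nabla s_t^b(x)|\le C(1+|x|^2).
\]
If $\pd^c\ne\pd^u$, then $H_t$ is not constant for any $t>0$.
\end{lemma}

\begin{proof}
The derivatives of the Gaussian kernel, and its extension to complex $x$, are bounded in $z$, locally uniformly in $(t,x)$. This gives smoothness and analyticity.

Choose $R$ with $\pd^b(|z|\le R)\ge\frac12$, and put $\xi=(X_t-\alpha_tX_0)/\bar\sigma_t$. Then
\[
\E\bigl[e^{|\xi|^2/2}\mid X_t=x\bigr]=\frac{\phi_{\bar\sigma_t^2}(0)}{p_t^b(x)}
\le2\exp\frac{(|x|+\alpha_tR)^2}{2\bar\sigma_t^2}.
\]
Jensen's inequality gives $\E[|\xi|^2\mid X_t=x]\le C(1+|x|^2)$. The bounds follow from
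\[
s_t^b(x)=-\frac{\E[\xi\mid X_t=x]}{\bar\sigma_t},\qquad
\nabla s_t^b(x)=\frac{\operatorname{Cov}(\xi\mid X_t=x)-I}{\bar\sigma_t^2}.
\]
If $H_t$ is constant, then $p_t^c=p_t^u$. Taking Fourier transforms gives $\pd^c=\pd^u$.
\end{proof}

For admissible errors the drift in \eqref{eq:sampler} is therefore smooth with linear growth, so solutions are unique and do not explode for $t>0$. For $t\le t'$, let $\hat S_{t,t'}^\theta$ be the linear map sending the law at time $t'$ to the law at time $t$. Write $S_{t,t'}^\theta$ when $w=0$. The \emph{residual} of a smooth function $\mu_t(x)$ is
\begin{equation}\label{eq:residual}
\begin{aligned}
\mathcal R_t[\mu]&=\partial_t\mu_t+\nabla\cdot(\hat\zeta_t^\theta\mu_t)+\eta\kappa_t\Delta\mu_t\\
&=\partial_t\mu_t+L_t^\theta\mu_t-\kappa_t\sum_ba_b\nabla\cdot(\mu_tw_t^b),
\end{aligned}
\end{equation}
where the second-order operator $L_t^\theta$ does not depend on $w$.

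\begin{lemma}[Continuity and comparison]\label{lem:compare}
(i) Each $\hat S_{t,t'}^\theta$ is a contraction of $L^1$. If $\theta\mapsto m^\theta\in\mathcal P$ is continuous, so is $(t,\theta)\mapsto\hat S_{t,t'}^\theta m^\theta$.

(ii) If $\mu$ is smooth with compact support in $[t,t']\times\R^d$, then
\begin{equation}\label{eq:compare}
\|\hat S_{t,t'}^\theta\mu_{t'}-\mu_t\|_1\le\int_t^{t'}\|\mathcal R_r[\mu]\|_1\,dr .
\end{equation}
\end{lemma}

\begin{proof}
(i) Write the noise accumulated from $t'$ to $t$ as $\sqrt\eta\,M_t$, and fix the continuous path $M$. Then $Y_t-\sqrt\eta M_t$ solves the ODE with velocity $\hat\zeta_t^\theta(x+\sqrt\eta M_t)$. This velocity has linear growth, and all its $x$-derivatives are continuous in $(t,\theta,x)$. Thus $Y_{t'}\mapsto Y_t$ is a diffeomorphism of $\R^d$. It depends continuously on $(t,\theta)$, together with its inverse and their derivatives.

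The push-forward of a continuous density is then pointwise continuous in $(t,\theta)$, and hence $L^1$-continuous by Scheff\'e's lemma. Push-forward by a diffeomorphism is an $L^1$ isometry, so continuity extends to any continuous family $m^\theta$. Averaging over $M$ proves (i).

(ii) First multiply the drift by a spatial cutoff that equals one on a large ball containing the supports of all $\mu_r$. This leaves the residual unchanged. For $\varphi\in C_c^\infty$ with $|\varphi|\le1$, put $\psi_r(x)=\E[\varphi(Y_t)\mid Y_r=x]$ for $r\in[t,t']$. Then $|\psi_r|\le1$, and $\psi$ is a classical solution of the Kolmogorov equation
\[
\partial_r\psi_r=-\hat\zeta_r^\theta\cdot\nabla\psi_r+\eta\kappa_r\Delta\psi_r,\qquad\psi_t=\varphi .
\]
Integration by parts gives $\frac{d}{dr}\int\psi_r\mu_r=\int\psi_r\mathcal R_r[\mu]$. Hence $\int\varphi\,(\hat S_{t,t'}^\theta\mu_{t'}-\mu_t)$ is at most the right side of \eqref{eq:compare}. Non-explosion allows us to remove the cutoff. Finally, take the supremum over $\varphi$.
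\end{proof}

For Gaussian-smoothed data, $p_t^b$ is a Gaussian convolution with variance $\bar\sigma_t^2+\alpha_t^2\varsigma$, which is positive on $[0,T]$. Lemma~\ref{lem:ref} then holds on all of $[0,T]$. So does Lemma~\ref{lem:compare}, for errors that vanish near $t=0$.

\section{Proofs for Section~\ref{sec:fixed}}
\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:range}}

\begin{proof}
Put $r_b=\rho/p_t^b$. Both CFG weights are nonzero, so $G\in\mathcal G_\rho$ is orthogonal to $\mathcal E$ exactly when
\[
\int r_bG\cdot(p_t^bA)\,dx=0\qquad\text{for all }A\in\mathcal S_t^b\text{ and }b\in\{c,u\}.
\]
The fields $p_t^bA$ range over all divergence-free fields in $\mathcal V$. Testing with $\partial_j\varphi\,e_i-\partial_i\varphi\,e_j$ shows that the condition forces $r_bG$ to have zero distributional curl. Conversely, a curl-free field on $\R^d$ is a distributional gradient, and so annihilates these fields.

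The field $G$ is an $L^2_{\mathrm{loc}}$ limit of smooth gradients, and $r_b$ is $C^1$. Therefore
\[
\partial_i(r_bG_j)-\partial_j(r_bG_i)=G_j\,\partial_ir_b-G_i\,\partial_jr_b ,
\]
which proves \eqref{eq:wedge}.

If $\mathcal E=\{0\}$, then \eqref{eq:wedge} holds for every $G=\nabla\psi$ with $\psi\in C_c^\infty$. As $d\ge2$, both $r_b$ are constant, and hence equal to one. The remaining assertions follow directly from \eqref{eq:wedge}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lie}}

\begin{proof}
We omit $t$. For orthonormal vectors $e,e'$, put
\[
\ell(x)=e'\cdot x,\qquad B_\varphi^b=\frac{(\partial_{e'}\varphi)\,e-(\partial_e\varphi)\,e'}{p^b}.
\]
If $\varphi\in C_c^\infty$, then $B_\varphi^b\in\mathcal S^b$. Taking $\varphi=\ell$ or $\varphi=\ell^2/2$ on a large ball shows that $e/p^b$ and $\ell e/p^b$ agree on that ball with elements of $\mathcal S^b$. Every element of $\mathfrak L$ has compact support. Hence $\mathfrak L$ is stable under brackets with $a_be/p^b$ and with $a_b\ell e/p^b$.

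Since $\partial_e\ell=0$, the Leibniz rule gives, for every smooth field $Z$,
\begin{equation}\label{eq:pair}
\Bigl[\frac e{p^b},\,\ell Z\Bigr]-\Bigl[\frac{\ell e}{p^b},\,Z\Bigr]=\frac{Z\cdot e'}{p^b}\,e .
\end{equation}
Let $Q$ be a monomial in $(a_c,a_u)$, $g$ a smooth function and $e$ a unit vector. Call the triple $(Q,g,e)$ \emph{good} if $Qg\varphi\,e\in\mathfrak L$ for all $\varphi\in C_c^\infty$.

\textit{Step 1: The triple $(a_ca_u,\partial_eH,e)$ is good for every $e$.}
Choose a unit vector $e'\perp e$. Direct calculation gives
\[
B_{\ell\varphi}^u=\ell B_\varphi^u+\frac{\varphi e}{p^u},\qquad
B_\varphi^u\cdot e'=-\frac{\partial_e\varphi}{p^u},\qquad
\Bigl[\frac e{p^c},\frac{\varphi e}{p^u}\Bigr]=\frac{\partial_e\varphi+\varphi\,\partial_eH}{p^cp^u}\,e .
\]
Combining these with \eqref{eq:pair} for $Z=B_\varphi^u$, the derivatives of $\varphi$ cancel:
\begin{equation}\label{eq:key}
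\Bigl[\frac e{p^c},B_{\ell\varphi}^u\Bigr]-\Bigl[\frac{\ell e}{p^c},B_\varphi^u\Bigr]=\frac{\varphi\,\partial_eH}{p^cp^u}\,e .
\end{equation}
The left side multiplied by $a_ca_u$ lies in $\mathfrak L$. Now replace $\varphi$ by $p^cp^u\varphi$.

\textit{Step 2: If $(Q,g,e_0)$ is good, so is $(a_bQ,g,e)$ for both $b$ and every $e$.}
If $e$ is not parallel to $e_0$, choose a unit vector $e'\perp e$ with $e'\cdot e_0\ne0$. For $Z=g\varphi e_0$, both $QZ$ and $Q\ell Z$ lie in $\mathfrak L$. By \eqref{eq:pair}, so does $a_bQ\,(e_0\cdot e')\,g\varphi e/p^b$. This proves the claim for such $e$. These vectors span $\R^d$ because $d\ge2$, and the general case follows by linearity.

\textit{Step 3: If $(Q,g,e)$ is good, so is $(a_bQ,\partial_eg,e)$ for both $b$.}
We have
\[
\Bigl[\frac e{p^b},g\varphi e\Bigr]=\frac{\varphi\,\partial_eg}{p^b}\,e
+g\Bigl(\frac{\partial_e\varphi}{p^b}-\varphi\,\partial_e\frac1{p^b}\Bigr)e .
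\]
After multiplication by $a_bQ$, the left side lies in $\mathfrak L$. So does the last term, by Step~2. Subtracting proves the claim.

\textit{Step 4: Conclusion.}
Apply Step~1, then Step~3 a total of $k-1$ times, and then Step~2 at least once. This shows that
\[
a_ca_uQ\,(\partial_e^kH)\,X\in\mathfrak L
\]
for all $k\ge1$, unit vectors $e$, fields $X\in\mathcal V$ and monomials $Q$ of degree at least $k$.

By Lemma~\ref{lem:ref}, $H$ is analytic and not constant. At each point $x$, some homogeneous Taylor term of positive degree is therefore nonzero, so $\partial_e^kH(x)\ne0$ for some $e$ and $k\ge1$. Cover the support of a given $X$ by finitely many open sets, on each of which one such derivative does not vanish. Split $X$ by a partition of unity and divide each piece by the corresponding derivative. This proves (i).

For (ii), the stated set is a Lie algebra containing the generators, since each $\mathcal S^b$ is closed under brackets. Each of its elements has the form
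\[
Z(\gamma)=\gamma Z(1)+(1-\gamma)Z(0)+\gamma(1-\gamma)\sum_j\gamma^jX_j,\qquad X_j\in\mathcal V .
\]
By (i), $a_ca_ua_c^j(a_c+a_u)^kX_j\in\mathfrak L$ for large $k$. Substituting $a_c=\gamma$ and $a_u=1-\gamma$ completes the proof.
\end{proof}

For Gaussian-smoothed data, the same proof applies at $t=0$.

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

We first steer families of densities with the noise time frozen. We then run this motion quickly inside the sampler, and repeat it on a grid of noise times. Assumption~\ref{ass} is in force throughout.

\subsection{Steering at a frozen noise time}

Fix $t_*\in(0,T]$. For Gaussian-smoothed data, $t_*=0$ is also allowed. Fix a compact $K\subset\Theta$ and put $K_0=K\setminus\Theta^\circ$, the zero set of $a_ca_u$ in $K$.

Let $E=C(K;L^1(\R^d))$, with norm $\|m\|_K=\sup_{\theta\in K}\|m^\theta\|_1$. We write $[\mu,\nu]$ for the line segment between two elements of $E$. Let $\mathcal C$ consist of the compactly supported functions on $K\times\R^d$ whose $x$-derivatives of all orders are jointly continuous. Truncation and mollification show that $\mathcal C$ is dense in $E$.

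For a family of vector fields $Z\in\mathcal C^d$, let $U_Z(r)$ push each $m^\theta$ forward by the time-$r$ flow of $Z^\theta$. This is a strongly continuous group of linear isometries of $E$. It preserves $\mathcal C$, where its generator is $D_Zm=-\nabla\cdot(mZ)$. Integration by parts gives $D_XD_Z-D_ZD_X=D_{[Z,X]}$.

A \emph{word} is a finite list of fields $a_cA^c+a_uA^u$ with $A^b\in\mathcal S_{t_*}^b$. Running their flows one after another, each for unit time, moves any $m\in E$ along a continuous path. Let $O\subset E$ be open and $m,m'\in O$. Write $m\to_Om'$ if there are words whose paths start at $m$, stay in $O$, and end arbitrarily close to $m'$.

This relation is preserved when $m'$ converges within $O$. It is also transitive. Indeed, given $m\to_Om'\to_Om''$, choose the second word first. Its path is compact, so some neighborhood of positive radius around it lies in $O$. Then choose the first word to end sufficiently close to $m'$, and use that flows act isometrically.

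Call $Z\in\mathcal C^d$ \emph{attainable} if $m\to_OU_Z(r)m$ for all $m\in E$, all $r\in\R$, and all open sets $O$ containing the orbit from $m$ to $U_Z(r)m$.

\begin{lemma}[Attainable fields]\label{lem:attain}
Every $Z\in\mathcal C^d$ that vanishes for $\theta\in K_0$ is attainable.
\end{lemma}

\begin{proof}
\textit{Step 1: Sums and brackets.}
The fields $a_cA^c+a_uA^u$ are attainable, and so are real multiples of attainable fields. Let $X$ and $Z$ be attainable, and consider either
\[
V=X+Z,\qquad F(h)=U_X(h)U_Z(h),
\]
or
\[
V=[Z,X],\qquad F(h)=U_X(\sqrt h)\,U_Z(\sqrt h)\,U_X(-\sqrt h)\,U_Z(-\sqrt h).
\]
Fix $r>0$ and $m\in\mathcal C$. The functions $m'=U_V(r')m$, $0\le r'\le r$, have a common compact support and uniformly bounded $x$-derivatives of each order. Taylor expansion in the flow times shows that both $F(h)m'$ and $U_V(h)m'$ equal $m'+hD_Vm'+O(h^{3/2})$ in $E$, uniformly in $r'$. Since $F(h)$ is an isometry, telescoping gives
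\begin{equation}\label{eq:product}
\max_{0\le j\le n}\|F(r/n)^jm-U_V(jr/n)m\|_K\longrightarrow0\qquad(n\to\infty).
\end{equation}
By density, this holds for every $m\in E$.

The $V$-orbit of $m$ over $[0,r]$ is compact, so $U_X$ and $U_Z$ tend to the identity uniformly on it as the flow time tends to zero. Together with \eqref{eq:product}, this shows that for large $n$ the whole path traced by the factors of $F(r/n)^n$ lies in any given open neighborhood $O$ of that orbit. Transitivity gives $m\to_OF(r/n)^nm$, and passing to the limit gives $m\to_OU_V(r)m$. For $r<0$, replace $(X,Z)$ by $(-X,-Z)$ in the first case and by $(-X,Z)$ in the second. Hence every element of $\mathfrak L_{t_*}$ is attainable.

\textit{Step 2: Limits.}
Suppose attainable fields $Z_n$ converge to $Z\in\mathcal C^d$ uniformly, together with their first $x$-derivatives. For $m\in\mathcal C$, Duhamel's formula gives
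\[
\sup_{|r'|\le r}\|U_{Z_n}(r')m-U_Z(r')m\|_K\le\int_{-r}^r\|D_{Z_n-Z}U_Z(r')m\|_K\,dr'\longrightarrow0 .
\]
By density, the left side tends to zero for all $m\in E$. Thus $Z$ is attainable.

\textit{Step 3: Polynomial approximation.}
Let $Z$ vanish on $K_0$. Take a fine continuous partition of unity $(\chi_j)$ on $K$ and points $\theta_j\in\operatorname{supp}\chi_j$, with $\theta_j\in K_0$ whenever possible. Then $\sum_j\chi_j(\theta)Z^{\theta_j}(x)$ approximates $Z$ in the sense of Step~2. In each nonzero term, $\chi_j$ vanishes near $K_0$.

For such a term, take $k$ from Theorem~\ref{thm:lie}(i) with $X=Z^{\theta_j}$. The function $\chi_j/(a_ca_u)^{k+1}$, extended by zero, is continuous on $K$. The map $\theta\mapsto(a_c,a_u)$ is injective. By the Stone--Weierstrass theorem, this function is a uniform limit of polynomials $Q_n(a_c,a_u)$. The fields $(a_ca_u)^{k+1}Q_nZ^{\theta_j}$ belong to $\mathfrak L_{t_*}$ and converge to $\chi_jZ^{\theta_j}$. Steps~1 and~2 finish the proof.
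\end{proof}

\begin{lemma}[Steering along a segment]\label{lem:segment}
Let $\mu,\nu\in C(K;\mathcal P)$ agree on $K_0$, and let $\varepsilon>0$. There are $m_0\in\mathcal C$ with $\|m_0-\mu\|_K\le\varepsilon$ and a word whose path from $m_0$ stays within $2\varepsilon$ of $[\mu,\nu]$ and ends within $2\varepsilon$ of $\nu$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the nearest-point projection onto $\{|x|\le R\}$. Let $\varrho$ be a smooth probability density supported in $\{|x|\le\delta\}$, where $0<\delta<1$. Let $\beta\in C_c^\infty$ be a probability density that is positive on $\{|x|\le R+2\}$. For $m\in\mathcal P$, put
\[
Jm(x)=(1-\delta)\int\varrho(x-\Pi y)\,m(y)\,dy+\delta\beta(x).
\]
Then
\[
\|Jm-m\|_1\le2\delta+2\int_{|y|>R}m+\|\varrho*m-m\|_1 .
\]
The ranges of $\mu$ and $\nu$ are compact in $L^1$. We can therefore choose $R$ and $\delta$ so that $m_0=J\mu$ and $m_1=J\nu$ are within $\varepsilon$ of $\mu$ and $\nu$, respectively. Both belong to $\mathcal C$.

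Define
\[
\Psi^\theta(x)=(1-\delta)\int\!\!\int_0^1(\Pi y)\,\varrho(x-r\Pi y)\,dr\,(\nu^\theta-\mu^\theta)(y)\,dy .
\]
This field belongs to $\mathcal C^d$, is supported in $\{|x|\le R+1\}$, and vanishes on $K_0$. The divergence of the inner integral is $\varrho(x)-\varrho(x-\Pi y)$. As $\nu^\theta-\mu^\theta$ has integral zero, $\nabla\cdot\Psi=m_0-m_1$.

For $0\le r\le1$, put $m_r=(1-r)m_0+rm_1$ and $Z_r=\Psi/m_r$, extended by zero. Since $m_r\ge\delta\beta$, the fields $Z_r$ belong to $\mathcal C^d$, with derivative bounds uniform in $r$. They are attainable by Lemma~\ref{lem:attain}. Moreover $D_{Z_r}m_r=m_1-m_0$, so
\[
\|U_{Z_r}(h)m_r-m_{r+h}\|_K\le Ch^2\qquad(0\le h\le1-r).
\]
Starting at $m_0$, run the flows of $Z_0,Z_{1/n},\dots,Z_{(n-1)/n}$, each for time $1/n$. By telescoping, the state at time $r$ is within $C/n$ of $m_r$. Let $O$ be the open $\varepsilon$-neighborhood of $[m_0,m_1]$. Transitivity and passage to the limit give $m_0\to_Om_1$, which proves the lemma.
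\end{proof}

\subsection{Steering inside the sampler}

\begin{lemma}[Steering in a short window]\label{lem:window}
Let $\mu,\nu\in C(K;\mathcal P)$ agree on $K_0$, and let $\varepsilon>0$. There are $\tau>0$ and fields $A^b(r)\in\mathcal S_{t_*}^b$, smooth with compact support in $[0,1]\times\R^d$, with the following property.

Let $[t_-,t_+]\subset[0,T]$ contain $t_*$ and have length at most $\tau$. Let $\vartheta$ be smooth and nonincreasing on this window, equal to $1$ near $t_-$ and to $0$ near $t_+$. Use the errors
\begin{equation}\label{eq:errors}
w_t^b=\frac{|\dot\vartheta(t)|}{\kappa_t}\,\frac{p_{t_*}^b}{p_t^b}\,A^b(\vartheta(t))\in\mathcal S_t^b .
\end{equation}
Then $\hat S_{t,t_+}\mu$ stays within $\varepsilon$ of $[\mu,\nu]$ throughout the window, and $\|\hat S_{t_-,t_+}\mu-\nu\|_K\le\varepsilon$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:segment} with $\varepsilon/4$, obtaining $m_0$ and a word $(a_cA_j^c+a_uA_j^u)_{j=1}^n$. Choose smooth probability densities $\beta_j$ supported in $((j-1)/n,j/n)$, and put $A^b(r)=\sum_j\beta_j(r)A_j^b$. The solution of
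\[
\partial_rm(r)=-\sum_ba_b\nabla\cdot\bigl(m(r)A^b(r)\bigr),\qquad m(0)=m_0,
\]
is a smooth reparametrization of the path of the word. It stays within $\varepsilon/2$ of $[\mu,\nu]$ and ends within $\varepsilon/2$ of $\nu$. Its support and each of its $x$-derivatives are bounded uniformly in $(r,\theta)$.

The errors \eqref{eq:errors} satisfy $\nabla\cdot(p_t^bw_t^b)=0$ because $\nabla\cdot(p_{t_*}^bA^b)=0$. Put $\tilde m_t=m(\vartheta(t))$. Since $\dot\vartheta\le0$, formula \eqref{eq:residual} gives
\[
\mathcal R_t[\tilde m]=L_t^\theta\tilde m_t+|\dot\vartheta(t)|\sum_ba_b\nabla\cdot\Bigl(\tilde m_t\Bigl(1-\frac{p_{t_*}^b}{p_t^b}\Bigr)A^b(\vartheta(t))\Bigr).
\]
On compact sets, the coefficients of $L_t^\theta$ are bounded for $t$ near $t_*$, and $1-p_{t_*}^b/p_t^b$ is $O(\tau)$ in $C^1$. Thus for small $\tau$,
\[
\|\mathcal R_t[\tilde m]\|_K\le C+C\tau|\dot\vartheta(t)|,
\]
with $C$ independent of $\tau$, the window and $\vartheta$. Since $\int|\dot\vartheta|=1$, Lemma~\ref{lem:compare} gives
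\[
\|\hat S_{t,t_+}\mu-\tilde m_t\|_K\le\varepsilon/4+2C\tau .
\]
Choose $\tau$ so that $2C\tau\le\varepsilon/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textit{Step 1: Choose a grid.}
Put $\delta=\varepsilon/4$. For $m\in C_c^\infty$, apply \eqref{eq:compare} to the constant path with $w=0$. This gives $\|S_{t,t'}^\theta m-m\|_1\le C_m(t'-t)$ for $\theta\in K$ and $t_0\le t\le t'\le T$.

By (a), the targets form a compact subset of $L^1$, which can be approximated by finitely many such $m$. Using contraction, we can therefore choose $T=r_0>r_1>\dots>r_N=t_0$ so that
\begin{equation}\label{eq:grid}
\|S_{t,r_k}\nu_{r_k}-\nu_{r_k}\|_K\le\delta,\qquad
\|\nu_t-\nu_{r_k}\|_K\le\delta\qquad(r_{k+1}\le t\le r_k).
\end{equation}
Let $\mu_k=S_{r_k,r_{k-1}}\nu_{r_{k-1}}$ for $1\le k\le N$. Then $\mu_k\in C(K;\mathcal P)$ and $\|\mu_k-\nu_{r_k}\|_K\le2\delta$. By (c), $\mu_k=\nu_{r_k}$ on $K_0$.

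\textit{Step 2: Define the errors.}
For $1\le k<N$, apply Lemma~\ref{lem:window} at $t_*=r_k$ to the pair $\mu_k,\nu_{r_k}$, with accuracy $\delta/(2N)$. Use a window $[r_k',r_k]$ with $r_k'>r_{k+1}$, short enough that also
\[
\|S_{r_k',r_k}\nu_{r_k}-\nu_{r_k}\|_K\le\delta/(2N).
\]
Set $w=0$ outside these windows. The resulting errors are admissible and compactly supported in $(t_0,T)\times\R^d$.

\textit{Step 3: Estimate the marginals.}
Let $\epsilon_k=\|\hat\rho_{r_k}-\mu_k\|_K$. By (b), $\hat\rho_t=S_{t,T}\nu_T$ on $[r_1,T]$, so $\epsilon_1=0$. For $1\le k<N$ and $t\in[r_{k+1},r_k']$, contraction gives
\[
\|\hat\rho_t-S_{t,r_k}\nu_{r_k}\|_K\le\|\hat\rho_{r_k'}-S_{r_k',r_k}\nu_{r_k}\|_K\le\epsilon_k+\delta/N .
\]
In particular $\epsilon_{k+1}\le\epsilon_k+\delta/N$, and hence $\epsilon_k+\delta/N\le\delta$ for all $k\le N$. By \eqref{eq:grid}, $\|\hat\rho_t-\nu_t\|_K\le3\delta$ outside the windows.

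Inside the $k$th window, $\hat\rho_t$ is within $\epsilon_k+\delta/(2N)\le\delta$ of $[\mu_k,\nu_{r_k}]$. It is therefore within $3\delta$ of $\nu_{r_k}$ and within $4\delta$ of $\nu_t$. This proves \eqref{eq:main}.

\textit{Step 4: Necessity.}
With matched starting densities, every family $\hat\rho$ satisfies (a)--(c), by Lemma~\ref{lem:compare}(i) and \eqref{eq:gauge}. These conditions pass to uniform limits.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:product}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If (i) holds, then $\nu$ is the pointwise weak limit of the continuous families $\hat\rho_{T/n}$. This gives (ii).

Conversely, let weakly continuous families $\tilde\nu_n$ converge pointwise to $\nu$, and put $\nu_n^\theta=\tilde\nu_n^\theta*\phi_{1/n}$. By Scheff\'e's lemma, $\nu_n:\Theta^\circ\to\mathcal P$ is continuous. Also $\nu_n^\theta\to\nu^\theta$ weakly for each $\theta$. If $\nu$ is already a continuous map into $\mathcal P$, take $\nu_n=\nu$ instead. Choose increasing compact sets $K_n\subset\Theta^\circ$ that eventually contain each compact subset of $\Theta^\circ$. Let $T_n=2^{-n}T$.

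Suppose the errors have been defined on $[T_{n-1},T]$. Apply Theorem~\ref{thm:main} on $[T_n,T_{n-1}]\times K_n$ with starting densities $\hat\rho_{T_{n-1}}$ and accuracy $1/n$. As target, take the linear interpolation from $\hat\rho_{T_{n-1}}$ to $\nu_n$. Condition~(c) is vacuous. The new errors vanish near both ends of the interval, so the stages combine into one admissible pair.

For $n\ge2$, $\theta\in K_{n-1}$ and $t\in[T_n,T_{n-1}]$, the density $\hat\rho_t^\theta$ is within $1/n+1/(n-1)$ in $L^1$ of a convex combination of $\nu_{n-1}^\theta$ and $\nu_n^\theta$. Both convergence assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
By dominated convergence, the stated laws are continuous in total variation for $\gamma>0$. Extend the family by $\pd^u$ for $\gamma<0$, and apply Theorem~\ref{thm:exact}. The case $\gamma=1$ follows from \eqref{eq:gauge}.
\end{proof}

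\section{Proofs for Section~\ref{sec:limits}}
\label{app:limits}

\subsection{Proof of Proposition~\ref{prop:one}}
\label{app:one}

\begin{proof}
This proof uses only Appendix~\ref{app:prelim}. Since $a_uw^u=0$,
\[
\hat\zeta_t^\theta=f(t)x-(1+\eta)\kappa_ts_t^c+a_u\kappa_t\nabla H_t-a_c\kappa_tw_t^c .
\]
The forward equation is $\partial_tp_t^c+\nabla\cdot(f(t)x\,p_t^c)=\kappa_t\Delta p_t^c$. Together with $\nabla\cdot(p_t^cw_t^c)=0$, it gives
\[
\mathcal R_t[p^c]=a_u\kappa_t\nabla\cdot(p_t^c\nabla H_t).
\]
Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. Then
\[
\mathcal R_r[\chi_Rp^c]=\chi_R\mathcal R_r[p^c]
+p_r^c\bigl\{(\hat\zeta_r^\theta+2\eta\kappa_rs_r^c)\cdot\nabla\chi_R+\eta\kappa_r\Delta\chi_R\bigr\}.
\]
By linear growth, the term in braces is bounded uniformly in $R\ge1$ and $r\in[t,T]$. It vanishes for $|x|<R$. Apply Lemma~\ref{lem:compare} and let $R\to\infty$ to obtain \eqref{eq:one}.

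Lemma~\ref{lem:ref} gives $|\nabla\cdot(p_r^c\nabla H_r)|\le C(1+|x|^2)p_r^c$, which proves finiteness. The statement with $c$ and $u$ exchanged is symmetric.
\end{proof}

If the two data laws coincide, then $H_t=0$ and both errors are solenoidal for the common density $p_t$. The same computation gives $\mathcal R_t[p]=0$. Hence $\|\hat\rho_t^\theta-p_t\|_1\le\|\pi^\theta-p_T\|_1$ for every $\theta$ and all admissible errors.

\subsection{Proof of Theorem~\ref{thm:loss}}

\begin{proof}
\textit{(i) Universality at small loss.}
Take $\nu_n$ and $K_n$ from the proof of Theorem~\ref{thm:exact}. Suppose the errors of the first $n-1$ stages have been defined and vanish near $t=0$. Let $\mu_n$ be the continuous family of densities that they produce at $t=0$. Apply Lemma~\ref{lem:window} at $t_*=0$ to $\mu_n,\nu_n$ on $K_n$, with accuracy $1/n$. Choose a permitted window $[0,\tau_n]$, with $\tau_n\le T/n$, on which the earlier errors vanish. Take it shorter than the previous window, and so short that $\|\hat\rho_{\tau_n}-\mu_n\|_{K_n}\le1/n$.

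The loss of the errors \eqref{eq:errors} on this window is at most
\[
C_n\int_0^{\tau_n}\frac{\lambda(t)}{\kappa_t^2}\,\dot\vartheta(t)^2\,dt ,
\]
where $C_n$ does not depend on $\vartheta$. Since $\Lambda=\infty$,
\[
I_\delta:=\int_\delta^{\tau_n/2}\frac{\kappa_t^2}{\lambda(t)}\,dt\longrightarrow\infty\qquad(\delta\downarrow0).
\]
Let $-\dot\vartheta$ be a smooth probability density supported in $[\delta,\tau_n/2]$ and sufficiently close in $L^2$ to $\kappa^2/(\lambda I_\delta)$ on that interval. The loss is then at most $2C_n/I_\delta$, which is below $2^{-n}\varepsilon$ for small $\delta$.

After this stage, the marginals on $[0,\tau_n]$ are within $2/n$ of $[\mu_n,\nu_n]$ in the norm $\|\cdot\|_{K_n}$, and $\|\mu_{n+1}-\nu_n\|_{K_n}\le2/n$. Later stages do not change the marginals on $[\tau_{n+1},\tau_n]$. For such $t$, with $n\ge2$ and $\theta\in K_{n-1}$, the final marginal is within $2/n+2/(n-1)$ of a convex combination of $\nu_{n-1}^\theta$ and $\nu_n^\theta$. This gives the required convergence. The stages have disjoint time supports that accumulate only at zero. Their sum is therefore admissible and has loss at most $\varepsilon$.

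\textit{(ii) Stability.}
Given $\delta\in(0,1)$, choose $\tilde\pi\in\mathcal C$ with $\|\tilde\pi-\pi\|_K\le\delta$. Fix the noise path $M$, as in Lemma~\ref{lem:compare}. Let $\mu_t^\theta$ and $\hat\mu_t^\theta$ be the push-forwards of $\tilde\pi^\theta$ under the exact-score and perturbed solution maps.

Because the data are Gaussian-smoothed, the exact-score solution map is regular on all of $[0,T]$. Thus $\mu_t^\theta$ has a common compact support for $(t,\theta)\in[0,T]\times K$, and
\[
C_M:=\sup_{b,t,\theta,x}|a_b|\,\Bigl|\nabla\frac{\mu_t^\theta}{p_t^b}(x)\Bigr|<\infty .
\]
This random constant does not depend on $w$.

In the coordinates $x-\sqrt\eta M_t$, both samplers are ODEs whose velocities are smooth in space and continuous in time. For ODEs, the proof of \eqref{eq:compare} needs only $C^1$ regularity of $\mu$, so it applies here. Up to this translation, the residual of $\mu^\theta$ for the perturbed ODE is
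\[
-\kappa_t\sum_ba_b\nabla\cdot(\mu_t^\theta w_t^b)
=-\kappa_t\sum_ba_b\,p_t^bw_t^b\cdot\nabla\frac{\mu_t^\theta}{p_t^b}.
\]
The equality is the change-of-density identity of \citet{luo2026}, and follows from $\nabla\cdot(p_t^bw_t^b)=0$. By the Cauchy--Schwarz inequality,
\[
\|\hat\mu_t^\theta-\mu_t^\theta\|_1\le C_M\sum_b\int_0^T\kappa_r\|w_r^b\|_{L^2(p_r^b)}\,dr\le C_M\sqrt{2\Lambda\mathcal J(w)} .
\]
The left side is also at most $2\|\tilde\pi\|_K\le4$. Averaging over $M$ gives
\[
\sup_{0<t\le T}\|\hat\rho_t-\rho_t\|_K\le2\delta+\E\min\bigl\{4,\ C_M\sqrt{2\Lambda\mathcal J(w)}\bigr\}.
\]
By dominated convergence, the expectation tends to zero with $\mathcal J(w)$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
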